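# Computing committors via Mahalanobis diffusion maps with nearly degenerate diffusion: locking and the size of the dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target measure Mahalanobis diffusion map (`tm-mmap`) of Evans, Cameron, and Tiwary computes committors and transition rates in collective variables. We determine how much data it needs when some of these variables are nearly redundant. We consider $d$ collective variables, of which $k$ are angles and the rest lie within $O(\eta)$ of a smooth function of the angles. The diffusion tensor then has condition number of order $\eta^{-2}$. The $N$ data points are independent, and the kernel is truncated as in practice. If the function is curved everywhere and $N/\log N\ll\eta^{-d}$, then every bandwidth below a fixed constant gives either a reducible matrix or a rate tending to zero. If $N/\log N\gg\eta^{-d}$, a suitable bandwidth gives the correct committor and rate. We identify the spurious limit behind this failure, in which curvature takes the place of the diffusion tensor of the angles. Averaging the square roots of the tensors instead of their inverses lowers the sufficient size to $N/\log N\gg\eta^{-d/2}$. The exponent $d/2$ is optimal among local pairwise kernels with bounded numerical diffusion.

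## I. Introduction

Rare conformational transitions are usually described in collective variables (CVs). Transition path theory [1] expresses their channels and rates through the committor, which solves an elliptic equation with a position-dependent diffusion tensor $M(x)$. With more than two or three CVs, meshless solvers become attractive.

Evans, Cameron, and Tiwary [2] built such a solver, `tm-mmap`, from diffusion maps [3], the Mahalanobis kernel [4,5], and target measure reweighting [6]. They proved that it is consistent for a fixed positive definite $M$. Their discussion ends with two problems: to find the dataset size needed for a given accuracy, and to extend the method to intrinsically low-dimensional dynamics with degenerate diffusion.

In this work, we show that the two problems are linked. Degeneracy arises when some CVs, such as distances, are almost determined by others, such as dihedral angles. We model this by $x=(u,\varphi(u)+\eta v)$ with $\eta\ll1$, where the dynamics of $(u,v)$ are fixed. The exact committor and rate are then independent of $\eta$. For independent data and truncated kernels, we prove the following.

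- The Mahalanobis kernel *locks*: where $\varphi$ is curved, it suppresses motion in $u$ unless the bandwidth satisfies $\epsilon\ll\eta^2$. More data do not remove this error (Theorem 1).
- If $\varphi$ is curved everywhere, the threshold for computing the rate is $N/\log N\asymp\eta^{-d}$, even when a small bandwidth is chosen after seeing the data. The same threshold holds for any committor that depends on $v$. Curvature at a single point already spoils the generator below this threshold (Theorem 2).
- A one-line change of the kernel lowers the sufficient size to $N/\log N\gg\eta^{-d/2}$, for every $\varphi$ (Theorem 3).
- No local kernel that depends only on two points and their tensors, and has bounded numerical diffusion, works in general with $N\ll\eta^{-d/2}$ (Theorem 4).

The closest error analysis is that of Sule, Evans, and Cameron [7], who obtain sharp estimates for the isotropic target measure diffusion map. Like the related results [8–10], theirs concern a fixed geometry and do not track the condition number of a diffusion tensor.

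The fourth-order error of the symmetrized Mahalanobis distance is known from Singer and Coifman [4]. Dsilva et al. [11] used it to guide the choice of bandwidth in fast–slow systems. Malik et al. [12] showed that curvature contaminates Mahalanobis distances built from local covariances when the rank is overestimated. Our contributions are the limiting dynamics, the matching bounds on $N$, and the optimal kernel with its lower bound. The word "locking" is borrowed from finite element analysis [13].

Section II describes the setting and Section III states the results. Examples are given in Section IV, followed by a discussion in Section V and conclusions in Section VI. The proofs are in the appendices.

## II. Background

### A. Nearly redundant collective variables

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $k,m\ge1$, and put $d=k+m$. Points of $Y=\mathbb T^k\times[0,1]^m$ are written $y=(u,v)$. Fix a reversible diffusion on $Y$ with reflecting boundary and generator
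$$\mathcal Lf=\beta^{-1}\mu^{-1}\nabla\cdot(\mu D\nabla f).$$
Here $\mu\propto e^{-\beta F}$ is a smooth positive probability density, and $D$ is a smooth symmetric positive definite matrix function.

The process is observed in the CVs
$$x=\theta(y)=(u,\ \varphi(u)+\eta v)\in\mathbb T^k\times\mathbb R^m,\tag{1}$$
where $\varphi\in C^3(\mathbb T^k;\mathbb R^m)$. In these variables its diffusion tensor is
$$M=JDJ^\top,\qquad J(u)=\begin{pmatrix}I&0\\ \varphi'(u)&\eta I\end{pmatrix}.\tag{2}$$
It has $k$ eigenvalues of order one and $m$ of order $\eta^2$. Since $\det J$ is constant, the target measure in $x$ is proportional to $\mu$. The variable $v$ barely changes $x$, but it evolves on the same time scale as $u$ and cannot in general be discarded.

We call $\varphi$ **curved at $u$** if $\varphi''(u)[z,z]\ne0$ for every nonzero $z\in\mathbb R^k$. This holds near any nondegenerate maximum of any component of $\varphi$. Curvature at every point requires $m\ge2$. It holds, for example, when $\varphi$ lists the sines and cosines of the angles.

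### B. Transition path theory

Each of the reactant and product sets $A,B$ is either a closed ball in the interior of $Y$ or the product of a closed ball in $\mathbb T^k$ with $[0,1]^m$. Their projections to $\mathbb T^k$ are disjoint. A function $f\in H^1(Y)$ is *admissible* if $f=0$ on $A$ and $f=1$ on $B$. The committor $q$ is the minimizer in the formula for the transition rate,
$$\nu=\beta^{-1}\min_{f\ \mathrm{admissible}}\int_Y\nabla f^\top D\nabla f\,\mu\,dy>0.\tag{3}$$
Both $q$ and $\nu$ are unchanged by (1). If $A$ is an interior ball, the maximum principle shows that $q$ is not a function of $u$ alone.

We use two standard facts. Smooth functions are dense among the admissible ones. Minimizers of uniformly elliptic problems of the form (3) are continuous on $Y$, by reflection in the faces of the cube and De Giorgi–Nash theory [14, Ch. 8].

### C. The target measure Mahalanobis diffusion map

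The data are $x_i=\theta(y_i)$, where $y_1,\dots,y_N$ are independent with a continuous positive density $\rho$ on $Y$. Differences of angles are taken in $[-\pi,\pi)$. The Mahalanobis distance is defined by
$$\delta(x,x')^2=\tfrac12(x'-x)^\top\big[M^{-1}(x)+M^{-1}(x')\big](x'-x).\tag{4}$$

Fix $R\ge1$ and let $h(t)=e^{-t/2}\mathbf 1_{t\le R^2}$. Ref. [2] uses $R=3$. Algorithm 1 of that paper can be written as
$$K_{ij}=h\!\left(\frac{\delta(x_i,x_j)^2}{\epsilon}\right),\qquad w_i=\frac{g(y_i)}{\sum_jK_{ij}},\qquad c_{ij}=\frac{w_iK_{ij}w_j}{Z},\tag{5}$$
where $g=\mu^{1/2}|D|^{1/4}\propto\mu^{1/2}|M|^{1/4}$ and $Z$ makes $\sum_{ij}c_{ij}=1$. The Markov matrix is $P_{ij}=c_{ij}/\pi_i$ with $\pi_i=\sum_jc_{ij}$, and the generator matrix is $L=(P-I)/\epsilon$.

When $P$ is irreducible, the discrete committor $\hat q$ minimizes $\mathcal E(f)=\sum_{ij}c_{ij}(f_i-f_j)^2$ among vectors equal to $0$ in $A$ and $1$ in $B$. The rate of the chain is
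$$\hat\nu=\frac{\mathcal E(\hat q)}{\beta s\epsilon},\qquad s=\frac{\int_{\mathbb R^d}z_1^2\,h(|z|^2)\,dz}{\int_{\mathbb R^d}h(|z|^2)\,dz}.\tag{6}$$
The constant $s$ compensates for the truncation. We use the stationary weights $\pi_i$ in the rate, where Ref. [2] uses quadrature weights for $\mu$. The distance from $\hat q$ to a function $f$ is
$$\operatorname{err}(f)=\Big[\frac1N\sum_i\big(\hat q_i-f(y_i)\big)^2\Big]^{1/2}.\tag{7}$$

Throughout, $N\to\infty$ and $\eta=\eta_N\to0$, and random quantities converge in probability. The positive constants $c,C$ may depend on the fixed data above, but not on $N$, $\eta$, or $\epsilon$.

## III. Main results

### A. Locking of the Mahalanobis kernel

Write $\Delta y=(\Delta u,\Delta v)=y'-y$ and define
$$\begin{aligned}\omega&=\tfrac12\big(\varphi'(u')-\varphi'(u)\big)\Delta u=\tfrac12\varphi''(u)[\Delta u,\Delta u]+O(|\Delta u|^3),\\ e&=\varphi(u')-\varphi(u)-\tfrac12\big(\varphi'(u)+\varphi'(u')\big)\Delta u=O(|\Delta u|^3).\end{aligned}\tag{8}$$
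By (1) and (2),
$$J(u)^{-1}(x'-x)=\Delta y+\Big(0,\frac{e+\omega}\eta\Big),\qquad J(u')^{-1}(x'-x)=\Delta y+\Big(0,\frac{e-\omega}\eta\Big).\tag{9}$$
The errors $\pm\omega/\eta$ have opposite signs, but (4) squares them before averaging. Hence
$$\delta^2\asymp|\Delta u|^2+|\Delta v+e/\eta|^2+|\omega|^2/\eta^2.\tag{10}$$
Where $\varphi$ is curved, the last term limits jumps in $u$ to length $(\eta\sqrt\epsilon)^{1/2}$. The expected number of neighbors of a point is then of order
$$\lambda(\epsilon)=N\,\epsilon^{m/2}\min\big\{\sqrt\epsilon,\ (\eta\sqrt\epsilon)^{1/2}\big\}^k.\tag{11}$$

To describe the limits, let $G(y)$ be the $vv$ block of $D(y)^{-1}$ and write $|p|_G^2=p^\top Gp$. For $z=(z_u,z_v)\in\mathbb R^d$ and $0\le\tau<\infty$, set
$$\begin{aligned}\Psi_\tau(y,z)&=z^\top D^{-1}z+\tfrac\tau4\big|\varphi''(u)[z_u,z_u]\big|_G^2,\\ \Psi_\infty(y,z)&=|z_v|_G^2+\tfrac14\big|\varphi''(u)[z_u,z_u]\big|_G^2.\end{aligned}\tag{12}$$
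Each such $\Psi$ determines a tensor $\Sigma$, a probability density $\tilde\mu$, and an energy $\mathcal I$:
$$\begin{gathered}\zeta(y)=\int h(\Psi)\,dz,\qquad\Sigma(y)=\frac1{\zeta(y)}\int zz^\top h(\Psi)\,dz,\\ \tilde\mu\propto\frac{\mu|D|^{1/2}}\zeta,\qquad\mathcal I(f)=\int_Y\nabla f^\top\Sigma\nabla f\,\tilde\mu\,dy.\end{gathered}\tag{13}$$

**Theorem 1.** *Let $\epsilon\to0$, $\epsilon/\eta^2\to\tau\in[0,\infty]$, and $\lambda(\epsilon)/\log N\to\infty$. Use $\Psi=\Psi_\tau$ in (13).*

*(a) Suppose $\tau<\infty$, and let $\tilde q$ minimize $\mathcal I$ over admissible functions. Then*
$$\operatorname{err}(\tilde q)\to0,\qquad\hat\nu\to\frac{\mathcal I(\tilde q)}{\beta s}.$$
*Moreover, $\sum_jL_{ij}(y_j-y_i)(y_j-y_i)^\top-\Sigma(y_i)\to0$ uniformly on compact subsets of the interior of $Y$.*

*(b) Suppose $\tau=\infty$ and $\varphi$ is curved everywhere. Let $\tilde q$ minimize $\mathcal I$ over admissible functions of $u$ alone. Then*
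$$\operatorname{err}(\tilde q)\to0,\qquad\frac{\sqrt\epsilon}{\eta}\,\hat\nu\to\frac{\mathcal I(\tilde q)}{\beta s}.$$

For $\tau=0$ we have $\Sigma=sD$ and $\tilde\mu=\mu$, so the limits are the true $q$ and $\nu$.

For $0<\tau<\infty$, the tensor is wrong wherever $\varphi''\ne0$. To see this, use polar coordinates with $r^2=z^\top D^{-1}z$. On each ray, $h(\Psi_\tau)$ equals $h(r^2)$ times a nonincreasing function of $r$, which is nonconstant on almost every ray. Therefore $\operatorname{tr}(D^{-1}\Sigma)<sd$.

### B. A lower bound for all small bandwidths

Theorem 1 with $\tau=0$ supplies a successful bandwidth when $N\eta^d/\log N\to\infty$. This condition cannot be improved by tuning $\epsilon$. Put
$$\vartheta=\left(\frac{N\eta^d}{\log N}\right)^{2/(k+2m)}.$$

**Theorem 2.** *Let $\varphi$ be curved on a closed ball $U\subset\mathbb T^k$. There are $\epsilon_0,c,C>0$ such that, with probability tending to one, the following hold simultaneously for all $\epsilon\le\epsilon_0$ for which $P$ is irreducible.*

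*(a) $\sum_jL_{ij}|u_j-u_i|^2\le C\vartheta$ whenever $u_i\in U$.*

*(b) If $\varphi$ is curved everywhere, then $\hat\nu\le C\vartheta$.*

*(c) If $\varphi$ is curved everywhere and $q$ is not a function of $u$ alone, then $\operatorname{err}(q)\ge c-C\sqrt\vartheta$.*

The correct value of the sum in (a) is $s\operatorname{tr}D_{uu}(y_i)$, which is of order one. Ref. [2] obtains the reactive current from sums of this type.

### C. The root-mean kernel

Equation (9) suggests averaging before squaring. We replace (4) by
$$\delta_{\rm rm}(x,x')=\left|\left(\frac{M^{1/2}(x)+M^{1/2}(x')}2\right)^{-1}(x'-x)\right|,\tag{14}$$
where $M^{1/2}$ is the symmetric square root, and leave the rest of the algorithm unchanged. This needs no additional tensors and no knowledge of $\varphi$, of $k$, or of which CVs are redundant. The matrix average in (14) is known in the statistics of covariance matrices [15]. A kernel that averages the tensors themselves appears in [16].

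**Theorem 3.** *Use $\delta_{\rm rm}$ in (5), with any $\varphi\in C^3$. If $\epsilon/\eta\to0$ and $N\epsilon^{d/2}/\log N\to\infty$, then $\operatorname{err}(q)\to0$ and $\hat\nu\to\nu$. Such bandwidths exist whenever $N\eta^{d/2}/\log N\to\infty$.*

### D. A lower bound for pairwise kernels

Could another kernel do better still? Consider the simplest case, where $D=I$ and $\mu$ and $\rho$ are uniform. Let $V$ be the space of $\mathbb R^m$-valued trigonometric polynomials of degree at most two in each angle. Fix any $\varphi_0\in C^3$ and any $r_0>0$, and let
$$\Phi=\{\varphi_0+\psi:\ \psi\in V,\ \|\psi\|\le r_0\}.$$
Let $\Phi'$ be the concentric ball of half the radius.

A **pairwise scheme** assigns symmetric weights $\Gamma_{ij}\ge0$ to the data and returns $\hat\nu=\min\sum_{ij}\Gamma_{ij}(f_i-f_j)^2$, with the usual boundary values. We require measurable functions $\kappa_N(x,M,x',M')\ge0$, which may depend on $\eta$ and $\Phi$ but not on $\varphi$, with three properties.

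- **(P1) Pairwise weights.** For each $\varphi\in\Phi$, with probability tending to one, $\Gamma_{ij}\le N^{-2}\kappa_N(x_i,M(x_i),x_j,M(x_j))$ for all $i\ne j$.
- **(P2) Bounded numerical diffusion.** $\sup_{\varphi\in\Phi}\iint\kappa_N|\Delta y|^2\,dy\,dy'\le C$.
- **(P3) Locality.** For some $r_N\to0$, $\sup_{\varphi\in\Phi}\iint_{|\Delta u|>r_N}\kappa_N|\Delta u|^2\,dy\,dy'\to0$.

In the integrals, $\kappa_N$ is evaluated at $\theta(y)$, $\theta(y')$, and their tensors. Its shape is arbitrary, and (P1) allows any normalization that changes the weights by bounded factors. Property (P2) says that Lipschitz functions of $y$ have bounded energy, as they do for the true process. In the regime of Theorem 3, the root-mean kernel gives a pairwise scheme (Appendix A).

**Theorem 4.** *Suppose $N\eta^{d/2}\to0$, and draw $\varphi$ uniformly from $\Phi'$. Then every pairwise scheme has $\hat\nu\to0$ in probability, while the true rate is a fixed positive number.*

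## IV. Examples

### A. An arbitrary wrong committor

Take $k=1$, $m=2$, $D=I$, and $\mu=\mu(u)$, and let $A$ and $B$ depend on $u$ only. The two additional CVs are irrelevant to the transition. On each arc between $A$ and $B$, the true committor satisfies $q'\propto1/\mu$.

Let $\chi=|\varphi''|>0$. Rescaling $z_u$ in $\Psi_\infty$ gives $\zeta\propto\chi^{-1/2}$ and $\Sigma_{uu}\propto\chi^{-1}$. The limit in Theorem 1(b) therefore satisfies
$$\tilde q'\propto\chi^{1/2}/\mu.$$
It is the committor of the free energy $F+(2\beta)^{-1}\log\chi$.

Every smooth positive $\chi$ occurs. Indeed, with $\alpha(u)=2\pi\int_0^u\chi\big/\int_0^{2\pi}\chi$, the function $\chi\,(\cos\alpha,\sin\alpha)$ has mean zero and so is the second derivative of a periodic function. Thus two irrelevant CVs can make `tm-mmap` converge to any prescribed admissible profile that is smooth with nonvanishing derivative on the two closed arcs.

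### B. Sines and cosines of dihedral angles

Let $\varphi=(\cos u_1,\sin u_1,\dots,\cos u_k,\sin u_k)$, $D=\operatorname{diag}(D_0(u),I)$, and $\mu=\mu(u)$, with $A$ and $B$ again depending on $u$ only. Then $\Psi_\infty=|z_v|^2+\frac14\sum_{l\le k}z_l^4$, so $\Sigma_{uu}$ is a constant multiple of the identity. The locked committor solves
$$\nabla\cdot\big(\mu|D_0|^{1/2}\nabla\tilde q\big)=0\qquad\text{instead of}\qquad\nabla\cdot(\mu D_0\nabla q)=0.$$
The anisotropy of $D_0$, which the Mahalanobis kernel was introduced to capture, has disappeared.

## V. Discussion

In terms of the condition number of $M$, the dataset size required by `tm-mmap` has exponent $d/4$ with the root-mean kernel and $d/2$ with the original one, up to a logarithm. The bound on the bandwidth does not depend on the sampling. If $\varphi$ is curved everywhere, Appendix B gives $\hat\nu\le C\eta/\sqrt\epsilon$ for small $\epsilon$ and every dataset, including the delta-nets recommended in [2].

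Locking also affects the kernel sum used in [2] to select $\epsilon$. In the regime of Theorem 1(b), equation (A1) shows that $N^{-2}\sum_{ij}K_{ij}$ is asymptotic to a constant times $\eta^{k/2}\epsilon^{(k+2m)/4}$. Its log–log plot is straight there, but with slope $(k+2m)/4$ instead of $d/2$. A straight segment alone therefore does not certify a bandwidth.

The results have limits. The bounds on $N$ assume independent data and CVs of the form (1). A logarithm separates Theorems 3 and 4. Theorem 4 concerns pairwise kernels and is not a bound on all algorithms: a method that learns $\varphi$ from many points and subtracts it from the CVs lies outside this class.

## VI. Conclusion

For nearly redundant CVs of the form (1), we have determined how far the kernel of `tm-mmap` can be improved.

- When $\varphi$ is curved everywhere, the Mahalanobis kernel has the threshold $N/\log N\asymp\eta^{-d}$, and its locked limit is explicit.
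- The root-mean kernel computes the committor and the rate from the same input once $N/\log N\gg\eta^{-d/2}$.
- The exponent $d/2$ is optimal among schemes satisfying (P1)–(P3).

## Appendix A: Convergence proofs

Theorems 1 and 3 follow from one lemma. Its proof uses the variational approach to graph energies [17], adapted to two length scales.

**Lemma 5.** *Let $a,b\to0$ with either $a=b$ or $a/b\to0$, and suppose $\lambda=Na^kb^m$ satisfies $\lambda/\log N\to\infty$. For $y,y'\in Y$ put $z=(\Delta u/a,\Delta v/b)$. Assume that the distance used in (5) has the following properties.*

1. *$\delta^2\le R^2\epsilon$ implies $|z|\le C$.*
2. *$\delta^2/\epsilon-\Psi(y,z)\to0$ uniformly for bounded $z$. Here $\Psi\ge0$ is continuous, is polynomial in $z$, vanishes at $z=0$, and tends to infinity with $|z|$ uniformly in $y$.*
3. *If $a/b\to0$, then $\Psi$ is even in $z_v$.*

*Let $\tilde q$ minimize the energy (13) over admissible functions, restricted to functions of $u$ if $a/b\to0$. Then $P$ is irreducible with probability tending to one, $\mathcal E(\hat q)/a^2\to\mathcal I(\tilde q)$, and $\operatorname{err}(\tilde q)\to0$. Also, $\sum_jP_{ij}z_{ij}z_{ij}^\top-\Sigma(y_i)\to0$ uniformly on compact subsets of the interior.*

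*Proof.* **Step 1: the weights.** For $\iota\in\{1,\frac12,\frac13,\dots\}$, divide $Y$ into congruent cells with sides $(1+o(1))\iota a$ in $u$ and $(1+o(1))\iota b$ in $v$. By the Chernoff bound and Borel–Cantelli, almost surely every cell contains $(1+o(1))\lambda\iota^d\rho$ points, uniformly over cells, for each $\iota$. We work on this event.

For small $\iota$, points in the same or adjacent cells have $K_{ij}\ge1/2$. Hence $P$ is irreducible and $\sum_jK_{ij}\asymp\lambda$ for all $i$.

The function $h(\Psi(y,\cdot))$ is discontinuous only on the null set $\{\Psi=R^2\}$. Riemann sums therefore give, for continuous $T$,
$$\frac1\lambda\sum_jK_{ij}T(z_{ij})=\rho(y_i)\int h(\Psi(y_i,z))\,T(z)\,dz+o(1).\tag{A1}$$
This is uniform outside a boundary layer of width $Cb$, as one sees by passing to convergent sequences of base points. It follows that $Z=(1+o(1))(N/\lambda)\int g^2/\zeta$ and that, outside a layer of twice the width,
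$$c_{ij}=(1+o(1))\,\frac{K_{ij}}{N\lambda}\,\frac{\tilde\mu}{\rho^2\zeta}(y_i).\tag{A2}$$
Everywhere, $c_{ij}\asymp K_{ij}/(N\lambda)$. Equations (A1) and (A2) give the last assertion of the lemma.

**Step 2: the upper bound.** Let $f$ be smooth and admissible, and a function of $u$ if $a/b\to0$. On edges, $(f_j-f_i)/a=\nabla f(y_i)\cdot z_{ij}+o(1)$. By (A1) and (A2), $\mathcal E(f)/a^2\to\mathcal I(f)$, the boundary layer contributing $O(b)$. By density,
$$\limsup\mathcal E(\hat q)/a^2\le\mathcal I(\tilde q).\tag{A3}$$

**Step 3: compactness.** Fix a small $\iota$. Let $Q$ equal, on each cell, the average of $\hat q$ over its points. Let $t_l$ be the vector joining adjacent cells along axis $l$, and put
$$p^N_l=\frac{Q(\cdot+t_l)-Q}{\iota a},$$
with value zero where there is no neighboring cell. Jensen's inequality and Step 1 give
$$\|p^N\|_{L^2}^2\le C_\iota\,\mathcal E(\hat q)/a^2,\qquad\frac1N\sum_i(\hat q_i-Q(y_i))^2\le C_\iota\,\mathcal E(\hat q)\to0.\tag{A4}$$

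Apply Rellich's theorem to the multilinear interpolant of $Q$. Every subsequence then has a further subsequence along which $Q\to f$ in $L^2$, with $f$ admissible, and $p^N\rightharpoonup p$. If $a=b$, then $p=\nabla f$. If $a/b\to0$, then $f=f(u)$ and $p_u=\nabla_uf$, and $\Sigma$ is block diagonal by property 3. In both cases,
$$\int p^\top\Sigma p\,\tilde\mu\ge\mathcal I(f).$$

**Step 4: the lower bound.** For a fixed $n\in\mathbb Z^d$, telescoping shows that $a^{-1}\big(Q(\cdot+\sum_ln_lt_l)-Q\big)\rightharpoonup\iota\,n\cdot p$ on interior compact sets. Between the cell of $y$ and the cell at offset $n$, we eventually have
$$K_{ij}\ge h_\iota(y,n):=\inf\{h(\Psi(y,z)+\iota):\ |z-\iota n|_\infty\le2\iota\}.$$
Apply Jensen's inequality to each pair of cells, then (A2) and weak lower semicontinuity. Exhausting the interior gives
$$\liminf\frac{\mathcal E(\hat q)}{a^2}\ge\int p^\top\Sigma^\iota p\,\tilde\mu,\qquad\Sigma^\iota=\frac{\iota^d}\zeta\sum_nh_\iota(y,n)\,(\iota n)(\iota n)^\top.$$

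As $\iota\to0$, the Riemann sums $\Sigma^\iota$ converge uniformly to the uniformly positive definite $\Sigma$. The right side is therefore at least $(1-o_\iota(1))\mathcal I(f)\ge(1-o_\iota(1))\mathcal I(\tilde q)$. Together with (A3), this proves convergence of the energies.

It also gives $\mathcal I(f-\tilde q)=\mathcal I(f)-\mathcal I(\tilde q)=o_\iota(1)$. By (A4) and the continuity of $\tilde q$, we have $\operatorname{err}(\tilde q)^2\to\int(f-\tilde q)^2\rho$ along the subsequence. This limit is $o_\iota(1)$ by Poincaré's inequality. Let $\iota\to0$. ∎

*Proof of Theorem 1.* (a) Take $a=b=\sqrt\epsilon$. On an edge, (10) gives $|\Delta u|\le C\sqrt\epsilon$. Then $|e|/\eta=o(\sqrt\epsilon)$ because $\epsilon/\eta\to0$, and so $|\Delta v|\le C\sqrt\epsilon$. For bounded $z$, the vectors in (9) divided by $\sqrt\epsilon$ equal
$$z\pm\big(0,\tfrac12\sqrt\tau\,\varphi''[z_u,z_u]\big)+o(1).$$
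Averaging their squared $D^{-1}$ norms gives $\Psi_\tau$. Lemma 5 applies.

(b) Take $a=(\eta\sqrt\epsilon)^{1/2}$ and $b=\sqrt\epsilon$. On an edge, $|\Delta u|\le C\sqrt\epsilon$ is small, so curvature gives $|\omega|\ge c|\Delta u|^2$. Then (10) gives $|\Delta u|\le Ca$, hence $|e|/\eta\le Cab$ and $|\Delta v|\le Cb$. For bounded $z$, the vectors in (9) divided by $\sqrt\epsilon$ equal
$$\big(0,\ z_v\pm\tfrac12\varphi''[z_u,z_u]\big)+o(1).$$
This gives $\Psi_\infty$. Apply Lemma 5 and note that $a^2/\epsilon=\eta/\sqrt\epsilon$. ∎

For the root-mean kernel we need an estimate that is uniform in $\eta$.

**Lemma 6.** *The matrix $S=J^{-1}M^{1/2}$ satisfies $SS^\top=D$ and is Lipschitz on $Y$, with a constant independent of $\eta$.*

*Proof.* Let $\sigma=M^{1/2}$ and $W=JD^{1/2}$. Since $WW^\top=\sigma^2$, we have $W=\sigma O$ with $O$ orthogonal, and $S=D^{1/2}O^\top$. It suffices to bound the derivatives of $O$.

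Let a dot denote a derivative in a unit direction of $Y$. The block form (2) gives $\dot J=\dot JJ$. Therefore $\dot W=\dot JW+WH$, where both $\dot J$ and $H=D^{-1/2}(D^{1/2})^{\boldsymbol\cdot}$ are bounded independently of $\eta$. With the skew-symmetric matrix $X=\dot OO^\top$, we obtain
$$\dot\sigma+\sigma X=\dot WO^\top=\dot J\sigma+\sigma OHO^\top.$$
In an orthonormal eigenbasis of $\sigma$, the $(i,j)$ entry on the right is at most $C(\sigma_i+\sigma_j)$ in absolute value. Subtracting the transpose removes $\dot\sigma$ and leaves $(\sigma_i+\sigma_j)|X_{ij}|\le2C(\sigma_i+\sigma_j)$. Thus $X$ is bounded. ∎

*Proof of Theorem 3.* Let primes on $J$ and $S$ denote values at $y'$, and let bars denote averages over $y$ and $y'$. Then
$$\bar\sigma=\bar J\bar S+\tfrac14(J-J')(S-S'),\qquad\bar J^{-1}(x'-x)=\Delta y+(0,e/\eta).$$
By (2), $\|\bar J^{-1}(J-J')\|\le C|\Delta u|/\eta$. Put $t=\bar\sigma^{-1}(x'-x)$, so that $\delta_{\rm rm}=|t|$. Lemma 6 yields
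$$\Delta y+(0,e/\eta)=(\bar S+E)\,t,\qquad\|E\|\le C|\Delta u||\Delta y|/\eta.\tag{A5}$$

Suppose $|t|\le R\sqrt\epsilon$. Then $|\Delta u|\le|\bar\sigma t|\le C\sqrt\epsilon$, and (A5) gives
$$|\Delta y|\le C\sqrt\epsilon+C\frac\epsilon\eta\big(|\Delta y|+\sqrt\epsilon\big).$$
Since $\epsilon/\eta\to0$, it follows that $|\Delta y|\le C\sqrt\epsilon$.

For bounded $z=\Delta y/\sqrt\epsilon$, (A5) gives $t/\sqrt\epsilon=S(y)^{-1}z+O(\sqrt\epsilon+\epsilon/\eta)$. Thus Lemma 5 applies with $a=b=\sqrt\epsilon$ and $\Psi=z^\top D^{-1}z$. ∎

These estimates are uniform over $\varphi\in\Phi$. Since $c_{ij}\le CK_{ij}/(N\lambda)$, the weights $\Gamma_{ij}=c_{ij}/(\beta s\epsilon)$ satisfy (P1)–(P3) with $\kappa_N=C\epsilon^{-1-d/2}h(\delta_{\rm rm}^2/\epsilon)$.

## Appendix B: Lower bound for `tm-mmap`

*Proof of Theorem 2.* Put $a=\min\{\sqrt\epsilon,(\eta\sqrt\epsilon)^{1/2}\}$ and $b=\sqrt\epsilon$, so that $\lambda(\epsilon)=Na^kb^m$. For $u_i\in U$ and $\epsilon\le\epsilon_0$ with $\epsilon_0$ small, equations (8) and (10) give, as in the proof of Theorem 1(b),
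$$\begin{aligned}K_{ij}>0&\ \Longrightarrow\ |\Delta u|\le Ca,\ |\Delta v|\le Cb,\\ |\Delta u|\le ca,\ |\Delta v|\le cb&\ \Longrightarrow\ K_{ij}\ge\tfrac12.\end{aligned}\tag{B1}$$
The constants here and below are unaffected by decreasing $\epsilon_0$.

**Step 1: irreducibility forces a large bandwidth.** We use the isolated-vertex argument for random geometric graphs [18]. Suppose $\lambda\le c_0\log N$. Choose at least $cN/\lambda$ disjoint boxes in $U\times[0,1]^m$, each with sides of order $a$ in $u$ and $b$ in $v$. By (B1), we can give each box a core of comparable volume whose points have no neighbors outside the box.

Let $X$ count the boxes that contain exactly one data point, located in the core. For small $c_0$,
$$\mathbb EX\ge cNe^{-C\lambda}\ge cN^{3/4}.$$
Moving one point changes $X$ by at most two, so $\operatorname{Var}X\le2N$ by the Efron–Stein inequality. An isolated vertex therefore exists with probability tending to one.

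Apply this to the largest $\epsilon\le\epsilon_0$ with $\lambda(\epsilon)\le c_0\log N$. Decreasing $\epsilon$ only removes edges. Hence, with probability tending to one, every $\epsilon\le\epsilon_0$ with irreducible $P$ satisfies
$$c_0\log N\le\lambda(\epsilon)\le N\eta^d\Big(\frac{\sqrt\epsilon}\eta\Big)^{k/2+m},\qquad\text{so}\qquad\frac{a^2}\epsilon\le\frac\eta{\sqrt\epsilon}\le C\vartheta.\tag{B2}$$

**Step 2: the generator and the rate.** By (B1), the sum in (a) is at most $Ca^2/\epsilon$. This proves (a).

Now let $\varphi$ be curved everywhere, so that (B1) holds for all points. Fix a smooth admissible $f(u)$. Since $\sum_{ij}c_{ij}=1$, every dataset satisfies
$$\mathcal E(\hat q)\le\mathcal E(f)\le Ca^2.\tag{B3}$$
With (B2), this proves (b).

**Step 3: cells and blocks.** Near the connectivity threshold some regions contain few points, and we must route around them. Rounding $\epsilon$ up to $2^{-l}\epsilon_0$ changes $a$ and $b$ by bounded factors. Only $O(\log N)$ such values satisfy $\lambda\ge c_0\log N$.

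For each of them, divide $Y$ into congruent cells with sides of order $a$ in $u$ and $b$ in $v$, small enough that $K_{ij}\ge1/2$ within a cell and between adjacent cells. The mean number of points in a cell lies between $c_1\lambda$ and $C\lambda$. Call a cell *poor* if it has fewer than $c_1\lambda/2$ points.

By the Chernoff bound, $n$ specified cells are all poor with probability at most $e^{-nc_1\lambda/8}$. Fix $n$ so large that this is at most $N^{-2}$. Group the cells into *blocks* of $n^d$ cells. For small $\epsilon_0$, the required divisibility can be arranged by changing the sides by a factor of at most two, which we allow for in $c_1$.

A union bound shows that, with probability tending to one and for all the rounded bandwidths:

- every cell contains at most $C\lambda$ points;
- any two adjacent blocks together contain fewer than $n$ poor cells.

On this event $w_i\ge c/\lambda$. Also, using $2w_iw_j\le w_i^2+w_j^2$,
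$$Z\le\sum_iw_i^2\sum_jK_{ij}\le C\sum_i\frac1{\#\{\text{points in the cell of }y_i\}}\le\frac{CN}\lambda.$$
Thus $c_{ij}\ge c/(N\lambda)$ between adjacent cells.

**Step 4: the computed committor loses its dependence on $v$.** A *slice* of a block consists of its cells with one coordinate fixed. Call a slice *clear* if it has no poor cell. Each block has a clear slice perpendicular to each axis. Since $d\ge2$, the union of its clear slices is connected.

The unions for two adjacent blocks are joined as well. Choose an axis different from the direction of adjacency; some slice of the double block perpendicular to that axis is clear.

Choose one cell in a clear slice of each block, and let $Q$ equal, on the block, the average of $\hat q$ over that cell. Chosen cells of adjacent blocks are joined within those blocks by a path of at most $2n^d$ cells, none of them poor. Jensen's inequality, Step 3, and (B3) give
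$$\frac\lambda N\sum_{\text{adjacent blocks}}(\text{difference of }Q)^2\le C\,\mathcal E(\hat q)\le Ca^2.$$
A block has volume of order $\lambda/N$ and side of order $b$ in $v$. Let $\bar Q(u)$ be the average of $Q$ over $v$. The discrete Poincaré inequality and (B2) give
$$\|Q-\bar Q\|_{L^2}^2\le Ca^2/b^2\le C\vartheta.$$

Each chosen cell has at least $c_1\lambda/2$ points. Therefore $\|q-Q\|_{L^2}\le C\operatorname{err}(q)+C\operatorname{osc}$, where $\operatorname{osc}$ is the largest oscillation of $q$ on a block.

Let $d_q>0$ be the $L^2$ distance from $q$ to the functions of $u$ alone. Since $q$ is continuous, we can choose $\epsilon_0$ so that $C\operatorname{osc}\le d_q/2$. The triangle inequality then gives $d_q/2\le C\operatorname{err}(q)+C\sqrt\vartheta$, which is (c). ∎

## Appendix C: Lower bound for pairwise schemes

*Proof of Theorem 4.* Write $\kappa=\kappa_N$, and let $\mathbb E_\varphi$ denote the average over $\Phi'$. We first show that two points and their tensors leave $\Delta v$ uncertain by an amount of order $\min\{1,|\Delta u|^3/\eta\}$.

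**Step 1: a perturbation invisible to a pair.** Fix $u\ne u'$ with $|\Delta u|\le r_N$. Choose the coordinate in which they differ most. Let $t$ be this coordinate measured from their midpoint, so that they lie at $t=\pm t_0$. The trigonometric polynomial
$$(\cos t-\cos t_0)\Big(\cos t+\frac1{2\cos t_0}\Big)$$
has degree two and mean zero. It vanishes at $\pm t_0$, and its integral over $[-t_0,t_0]$ is at least $ct_0^3$. A multiple of a primitive therefore gives $\psi\in V$ with $\|\psi\|\le r_0/2$ and
$$\psi(u)=0,\qquad\psi'(u)=\psi'(u')=0,\qquad\psi(u')=\alpha\mathbf e_1,\quad\alpha\ge c|\Delta u|^3.$$

Put $\gamma=\min\{1/2,\alpha/\eta\}$ and consider the two translations
$$(\varphi,v,v')\longmapsto\Big(\varphi\pm\frac{\gamma\eta}\alpha\psi,\ v,\ v'\mp\gamma\mathbf e_1\Big).$$
They preserve Lebesgue measure. They also preserve $x$, $x'$, $M(x)$, and $M(x')$, and hence $\kappa$.

At least one of them sends a given point of $\Phi'\times[0,1]^{2m}$ into $\Phi\times[0,1]^{2m}$. If $|\Delta v|\le\gamma/2$ before the translation, then $|\Delta v|\ge\gamma/2$ after it. Splitting the integral at $|\Delta v|=\gamma/2$ gives
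$$\gamma^2\int_{\Phi'}\iint\kappa\,dv\,dv'\,d\varphi\le12\int_\Phi\iint\kappa\,|\Delta v|^2\,dv\,dv'\,d\varphi.$$
Integrate over $u,u'$ and use (P2):
$$\mathbb E_\varphi\iint_{|\Delta u|\le r_N}\kappa\,\min\Big\{1,\frac{|\Delta u|^6}{\eta^2}\Big\}\,dy\,dy'\le C.\tag{C1}$$

**Step 2: only short edges can carry motion in $u$.** Choose $T\to\infty$ so slowly that $r=T\sqrt\eta$ satisfies $Nr^d\to0$. Consider a pair with $|\Delta y|>r$ and $|\Delta u|\le r_N$. If $|\Delta u|^2\le T\eta$, then $|\Delta u|^2\le|\Delta y|^2/T$. Otherwise,
$$|\Delta u|^2\le(T^{-2}+r_N^2)\min\{1,|\Delta u|^6/\eta^2\}.$$
By (P2), (P3), and (C1),
$$\mathbb E_\varphi\iint_{|\Delta y|>r}\kappa\,|\Delta u|^2\,dy\,dy'\to0.\tag{C2}$$

**Step 3: the short edges are too sparse to conduct.** Fix a smooth $f(u)$ equal to $0$ near the projection of $A$ and to $1$ near that of $B$. Call two data points a *couple* if they are within distance $r$ in $Y$ and neither has a third point within distance $r$. Define $\tilde f$ by averaging $f$ over each couple and leaving the other values unchanged. For large $N$, the vector $\tilde f$ has the required boundary values, and $|\tilde f_i-f_i|\le Cr$.

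Fix $i\ne j$. Let $\mathcal N$ be the event that a third point lies within $r$ of $y_i$ or $y_j$. Given $y_i$, $y_j$, and $\varphi$, its probability is at most $CNr^d$.

- Off $\mathcal N$, if $|\Delta y|\le r$, the points form a couple and $\tilde f_i=\tilde f_j$. If $|\Delta y|>r$, neither value is changed and $|\tilde f_i-\tilde f_j|\le C|\Delta u|$.
- On $\mathcal N$, if $|\Delta y|\le r$, neither point belongs to a couple. If $|\Delta y|>r$, the changes are at most $Cr\le C|\Delta y|$. In both cases $|\tilde f_i-\tilde f_j|\le C|\Delta y|$.

Consequently,
$$\mathbb E\,\frac1{N^2}\sum_{i\ne j}\kappa_{ij}(\tilde f_i-\tilde f_j)^2\le C\,\mathbb E_\varphi\iint_{|\Delta y|>r}\kappa|\Delta u|^2+CNr^d\,\mathbb E_\varphi\iint\kappa|\Delta y|^2.$$
The right side tends to zero by (C2) and (P2). By (P1), the random sum on the left bounds $\hat\nu$ with probability tending to one. Markov's inequality completes the proof. ∎
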